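\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Ep{\mathsf{E}}
\def\Pp{\mathsf{P}}
\def\Tree{\mathbb{A}}
\def\A{\mathcal{A}}
\def\Sk{\mathcal{S}}
\def\hZ{\hat{Z}}
\def\dd{\mathrm{d}}
\def\Var{\mathrm{Var}}
\def\Ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\tmin{t_{\rm min}}
\def\tmax{t_{\rm max}}

\title{Poisson Tree Gibbs Sampler in Continuous Time:\\ Uniform Ergodicity and Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson Tree Gibbs Sampler of C\k{a}ka{\l}a, Miasojedow and Niemiro is designed for hidden piecewise deterministic semi-Markov processes, but its uniform ergodicity has been proved only in discrete time. We extend that theorem to the whole continuous time class, under the same assumption of bounded likelihoods and with an explicit rate. The extension uses a new rule for the offspring intensities, which agrees with the original one in discrete time. A change is necessary: we show that with the original continuous time rule the sampler need not even be geometrically ergodic. We also bound from below the mean size of the tree needed for a given spectral gap, under any adaptive rule. For stable models, our rule attains this bound up to a constant factor.
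\end{abstract}

\section{Introduction}\label{sec:Intro}

Particle Markov chain Monte Carlo \cite{ADH} is a standard tool for Bayesian inference in state space models. In discrete time, its Gibbs version is well understood. Uniform ergodicity was established in \cite{CS,LDM,ALV}, with refinements in \cite{DKP} and an extension to adaptive resampling in \cite{HR}. For strongly mixing models, a number of particles proportional to the time horizon suffices. With backward sampling, a large fixed number gives logarithmic mixing time \cite{KLSV}. A general account of valid conditional resampling schemes, without convergence rates, is given in \cite{FJLM}.

Less is known in continuous time. Particle Gibbs samplers for piecewise deterministic processes were proposed in \cite{FJS}, and rates for a Moran type system with a fixed population were obtained in \cite{AD}. C\k{a}ka{\l}a, Miasojedow and Niemiro \cite{CMN} introduced the Poisson Tree Gibbs Sampler (PTGS), in which a particle has a Poisson number of children at its own jump time. They proved that PTGS preserves the posterior however the Poisson intensities are chosen. Their convergence result \cite[Theorem~2]{CMN} says that in \emph{discrete} time, for bounded likelihoods, the transition kernel satisfies $P(x,\cdot)\geq\eps\pi$ for some $\eps>0$. For continuous time they gave a rule for the intensities, but no convergence rate.

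We prove this minorisation for all the continuous time models of \cite{CMN} with bounded likelihoods. The new difficulty is that the conditioning path may jump arbitrarily often, and each jump produces further particles which share its past. We show that this destroys geometric ergodicity under the rule of \cite{CMN}, already in their change-point example. The remedy is to make the branching slightly \emph{supercritical} between synchronisation times, and to resample according to accumulated weights. The side branches of a path then have summable weights. For $q$ synchronisation strips and population parameter $\lambda$ we obtain
\[
\eps=(1+2\sigma\alpha/\lambda)^{-q},
\]
where $\sigma$ is a constant of the rule and $\alpha$ is a stability constant of the model. The proof uses a device of Andrieu, Lee and Vihola \cite{ALV}: condition on two paths and apply Jensen's inequality.

Since the size of the tree is random, a rate has to be weighed against its cost. We prove that every rule with spectral gap $\gamma$ generates, on average, at least $\pi(M^2)\gamma/(1-\gamma)$ particles per step. Here $M$ is the number of skeleton points, and the first of them is assumed to have an atomless law. Our rule achieves this order when $\alpha$ is bounded and the number of jumps is comparable to its natural upper estimate. To our knowledge, no such bound over all adaptive population rules was known, even in discrete time.

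Sections~\ref{sec:SSM} and~\ref{sec:PTGS} describe the models and the sampler. Section~\ref{sec:Main} contains the new rule and the main theorem. The lower bound and the failure of the original rule are in Section~\ref{sec:Lower}. Section~\ref{sec:Variants} deals with unsynchronised trees and unbounded likelihoods. Examples, the remaining proofs and a comparison with other samplers are in the appendices.

\section{Semi-Markov Models and Strips}\label{sec:SSM}

We use the setting of \cite{CMN}. A hidden trajectory on $[\tmin,\tmax]$ is encoded by its \emph{skeleton} $(X_k,T_k)$, $k=1,\ldots,M$. This is a Markov chain with kernel $K$, started from a fictitious point, with $\tmin=T_0<T_1<\cdots$ and $M=\min\{k:T_k>\tmax\}$. We assume that $M<\infty$ almost surely from every starting point. The first $k$ points determine the trajectory on $[\tmin,T_k[$, and the likelihood is multiplicative over adjacent time intervals. Prior probability and expectation are written $\Pp$ and $\Ep$.

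Fix $\tmin=s_0<\cdots<s_q=\tmax$. The \emph{strips} are $I_r=[s_r,s_{r+1}[$ for $0\le r<q$, with $\tmax$ added to the last one. Let $\ell_r$ be the likelihood of the trajectory on $I_r$, and put
\[
L_{p,r}=\ell_p\cdots\ell_{r-1},\qquad z_r=\Ep L_{0,r},\qquad z=z_q .
\]
Empty products equal 1, and we assume $0<z_r<\infty$. The target is $\pi(\dd x)=L_{0,q}(x)\Pp(\dd x)/z$. It lives on the set $\Sk$ of skeletons with $L_{0,q}>0$.

A \emph{prefix} $u$ is an initial segment of a skeleton. Its length is $|u|$, and $K(u,\dd v)$ is the law of its one-point extension. We write $u\preceq x$ if $u$ is a nonempty prefix of $x$. For a prefix of length $n\geq1$ we use three indices.
\begin{itemize}
\item The \emph{birth strip} $p(u)$ is the index of the strip containing $T_{n-1}$.
\item The \emph{death strip} $d(u)$ is the index of the strip containing $T_n$. If $T_n>\tmax$, then $u$ is \emph{complete} and $d(u)=q$.
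\item The \emph{rank} $k(u)$ is the number of $v\preceq u$ with $p(v)=p(u)$.
\end{itemize}
The empty prefix has $d=0$. We call $u$ \emph{crossing} if $p(u)<d(u)$. Note that $u$ determines $L_{0,r}$ for $r\leq d(u)$.

Our bounds depend on the likelihood through
\begin{equation}\label{eq:alpha}
a(u)=\max_{p(u)<r\leq q}\frac{z_{p(u)}}{z_r}\,\Ep\big[L_{p(u),r}\,\big|\,u\big],\qquad \alpha=\sup_u a(u).
\end{equation}
This is the analogue of the constant in condition (A1) of \cite{ALV}. If $\ell_r\leq c$ for all $r$, then $\alpha\leq\max_{p<r}c^{r-p}z_p/z_r<\infty$. Appendix~\ref{app:Ex} gives conditions under which $\alpha$ is bounded independently of $q$.

A discrete time model of length $m$ is the special case $T_k=k$, $\tmax=m-\frac12$, $q=m$ and $s_r=r$ for $r<m$. Every nonempty prefix is then crossing and has rank 1.

\section{Poisson Tree Gibbs Sampler}\label{sec:PTGS}

The algorithm grows a tree $\Tree$. Each node $i$ carries a prefix $u_i$, and we abbreviate $p(u_i)$ to $p(i)$, and so on. The root $0$ carries the empty prefix. Nodes with complete prefixes are \emph{terminal}. The others \emph{propagate}, in the order of their last jump times: node $i$ receives a ${\rm Poi}(\mu_i)$ number of children, drawn independently from $K(u_i,\cdot)$. Nodes created in this way are called \emph{free}.

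A \emph{rule} specifies $\mu_0=\lambda>0$ and gives $\mu_i<\infty$ as a measurable function of $u_i$ and of the unlabelled tree of nodes born before the last jump time of $u_i$. We require $\mu_i>0$ whenever the trajectory of $u_i$ has positive likelihood. Let $\Pi_i$ be the product of $\mu_j$ over the strict ancestors of $i$, root included. With the convention $0/0=0$, put, for $1\le r\le q$,
\[
\A_r=\{i\neq0:p(i)<r\leq d(i)\},\qquad V_i^r=\frac{L_{0,r}(u_i)}{\Pi_i},\qquad \hZ_r=\sum_{i\in\A_r}V_i^r .
\]
Also let $\A_0=\{0\}$ and $V_0^0=\hZ_0=1$. Thus $\A_r$ consists of the particles alive at $s_r$, and $\A_q$ of the terminal nodes. In the notation of \cite{CMN}, $\mu_i=\Lambda_iW_i$ and $V_i^q=W_i/C_{{\rm pa}(i)}$.

To \emph{plant} a prefix is to force its line into the tree. When the root or a node of this line propagates, it receives the next node of the line, if there is one, in addition to its free children. The rule does not see which nodes are planted. We write $\Ex$, $\Ex_u$ and $\Ex_{x,u}$ for expectations with zero, one and two planted lines, and similarly for probabilities $\Pb$. Two planted lines share only the root.

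One step of PTGS from $x\in\Sk$ grows a tree under $\Pb_x$ and outputs $u_i$, $i\in\A_q$, with probability $V_i^q/\hZ_q$. Its kernel is denoted by $P$. If $N$ is the number of free nodes, the \emph{mean cost} of a step is
\[
\bar N=\int\pi(\dd x)\,\Ex_xN .
\]

\subsection{Trees with planted paths}

The following two lemmas hold for every rule. The first is a spinal decomposition of the kind familiar from branching processes \cite{LPP}. Call a free node \emph{fresh} if it has no planted ancestor. Define a measure on prefixes by $\int f\,\dd\nu=\Ep\sum_{u\preceq X}f(u)$, where $X$ is the random skeleton. On complete prefixes, $\nu$ is the prior.

\begin{lem}\label{lem:plant}
Let $w$ be empty or an element of $\Sk$. Let $H\geq0$ be a function of a tree and one of its nodes, equal to zero if the run does not terminate. Then
\[
\Ex_w\sum_{i\ {\rm fresh}}H(\Tree,i)=\int\nu(\dd u)\,\Ex_{w,u}\big[\Pi_u\,H(\Tree,u)\big],
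\]
where on the right $u$ also denotes the last node of its planted line.
\end{lem}

\begin{proof}
Given the past, the free children of $i$ form a Poisson process $\Gamma$ with intensity $\mu_iK(u_i,\cdot)$. Mecke's formula \cite[Theorem~4.1]{LP} states that for $G\geq0$,
\[
\Ex\sum_{v\in\Gamma}G(\Gamma,v)=\mu_i\int K(u_i,\dd v)\,\Ex\,G(\Gamma+\delta_v,v).
\]
Since the rule ignores which nodes are planted, adding $v$ to $\Gamma$ has the same effect on the rest of the run as planting $v$. Applied at the root, the formula gives the claim for prefixes of length 1. Suppose the claim holds for length $n$, and apply it to the sum of $H(\Tree,j)$ over the children $j$ of $i$. Then apply Mecke's formula at the moment when the last node of $u$ propagates. For an extension $v$ of $u$ we have $\Pi_v=\Pi_u\mu_u$, so we obtain the claim for length $n+1$. It remains to sum over $n$.
\end{proof}

Multiplying $H$ by $V_i^q\Ind(i\in\A_q)$ gives
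\begin{equation}\label{eq:plant}
\Ex_w\sum_{i\in\A_q,\ i\ {\rm fresh}}V_i^q\,H(\Tree,i)=z\int\pi(\dd y)\,\Ex_{w,y}H(\Tree,y).
\end{equation}
For empty $w$, this is the relation between the extended proposal and the extended target found in \cite{CMN}. It shows that, if the input $x$ has law $\pi$ and the run terminates almost surely, then the input and the output are conditionally independent and identically distributed given the unmarked tree. Hence $P$ is self-adjoint on $L^2(\pi)$, and
\begin{equation}\label{eq:positive}
\langle F,PF\rangle_\pi=\Ex_\pi\big[(\Ex_\pi[F(x)\mid\Tree])^2\big]\geq0,\qquad\text{where }\Ex_\pi=\int\pi(\dd x)\,\Ex_x .
\end{equation}
The \emph{spectral gap} is $\gamma=1-\sup\{\langle F,PF\rangle_\pi:\pi(F)=0,\ \pi(F^2)=1\}$. A minorisation $P(x,\cdot)\geq\eps\pi$ implies $\gamma\geq\eps$.

Fix $r\geq1$. Put $h_r(u)=\Ep[L_{0,r}\mid u]$ and $Y_i^r=h_r(u_i)/\Pi_i$ for the root and for nodes with $p(i)<r$. Then $Y_0^r=z_r$, and $Y_i^r=V_i^r$ on $\A_r$. If $d(i)<r$, let $S_i^r$ be the sum of $V_j^r$ over those $j\in\A_r$ which are free children of $i$ or their descendants.

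\begin{lem}\label{lem:mean}
Suppose the run terminates almost surely. Given the past at the moment when $i$ propagates, $S_i^r$ has expectation at most $Y_i^r$. Consequently, whichever lines are planted, the expectation of $\hZ_r$ is at most that of
\[
z_r+\sum_{j\ {\rm planted},\ p(j)<r}Y_j^r .
\]
\end{lem}

\begin{proof}
We have $\int K(u,\dd v)h_r(v)=h_r(u)$. So the sum of $Y^r$ over the free children of a node $j$ has conditional mean $Y_j^r$ if $\mu_j>0$, and is zero otherwise. Start with the sum of $Y^r$ over the free children of $i$. Whenever a node $j$ in this sum with $d(j)<r$ propagates, replace it by its children. This defines a nonnegative supermartingale with final value $S_i^r$, and Fatou's lemma gives the first claim. For the second, observe that a node of $\A_r$ is either planted or counted in exactly one $S_i^r$ with $i$ planted or $i=0$.
\end{proof}

\section{Uniform Ergodicity}\label{sec:Main}

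\subsection{Choosing the intensities}

Take positive numbers $g_1=1,g_2,g_3,\ldots$ and let $\sigma=\sum_k1/g_k$, the sum being over the ranks which can occur. Our rule is $\mu_0=\lambda$ and, for $i\neq0$ with $d(i)=r<q$,
\begin{equation}\label{eq:rule}
\mu_i=\begin{cases}
\lambda V_i^r/\hZ_r&\text{if }p(i)<r;\\[2pt]
g_{k(i)+1}/g_{k(i)}&\text{if }p(i)=r.
\end{cases}
\end{equation}
At its first jump in a strip, a particle is resampled according to its accumulated weight. At later jumps, it branches with a mean that depends only on its rank. The particles therefore interact through one number per strip, and within a strip they can be processed in parallel.

\begin{center}
One step of PTGS with the rule \eqref{eq:rule}
\end{center}
\hrule\smallskip
\begin{algorithmic}
\STATE Input $x\in\Sk$; create the root
\FOR{$r=0,\ldots,q-1$}
\STATE Compute $\hZ_r$ \quad\COMMENT{Synchronisation}
\WHILE{some node $i$ with $d(i)=r$ has not propagated}
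\STATE Give $i$ a ${\rm Poi}(\mu_i)$ number of children drawn from $K(u_i,\cdot)$
\STATE If $i$ is the root or is planted, also plant the next prefix of $x$
\ENDWHILE
\ENDFOR
\STATE Output $u_i$, $i\in\A_q$, with probability $V_i^q/\hZ_q$
\end{algorithmic}
\smallskip\hrule\medskip

For every $j\neq0$, with $p=p(j)$, the rule gives
\begin{equation}\label{eq:Pi}
\Pi_j=\lambda\,g_{k(j)}\,L_{0,p}(u_j)/\hZ_p .
\end{equation}
Indeed, a node of rank 1 is a child of the root or of a crossing node, and \eqref{eq:Pi} follows from $\mu_0=\lambda$ or from the first line of \eqref{eq:rule}. For higher ranks, the second line telescopes. In discrete time, \eqref{eq:Pi} yields $V_i^r=\hZ_{r-1}\ell_{r-1}(u_i)/\lambda$, so that $\mu_i=\lambda\ell_{r-1}(u_i)/\sum_{j\in\A_r}\ell_{r-1}(u_j)$. This is exactly the discrete time rule of \cite{CMN}, and $\sigma=1$.

We have to make sure that the tree is finite. Given an incomplete prefix $u$, continue it according to the prior. Let $J_u\geq1$ be the number of its strict extensions born in the strip $d(u)$, and let $R_u$ be the largest of their ranks. Thus $J_u-1$ counts the further jumps in that strip. We require that
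\begin{equation}\label{eq:T}
\liminf_{k\to\infty}g_k\,\Pp(R_u\geq k)=0\qquad\text{for every incomplete }u.
\end{equation}

\begin{prop}\label{pr:finite}
Under \eqref{eq:T}, the rule \eqref{eq:rule} gives an almost surely finite tree, with any finite number of planted lines. For every model of Section~\ref{sec:SSM} there is a sequence $g$ with $\sigma<3$ which satisfies \eqref{eq:T}, after the removal of a prior null set of skeletons.
\end{prop}

The proof is in Appendix~\ref{app:Proofs}. A practical choice of $g$ is given in Proposition~\ref{pr:cost}.

\subsection{The minorisation}

For $x\in\Sk$ and $0\le p<q$, put
\[
a_p(x)=\sum_{u\preceq x,\ p(u)=p}\frac{a(u)}{g_{k(u)}} .
\]
The prefixes in this sum have distinct ranks. Therefore $a_p(x)\leq\sigma\alpha$, however many jumps $x$ has.

\begin{thm}\label{th:Main}
Consider PTGS with the rule \eqref{eq:rule}, and assume \eqref{eq:T}. For every $\lambda>0$ and every $x\in\Sk$,
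\begin{equation}\label{eq:pointwise}
P(x,\dd y)\geq\pi(\dd y)\prod_{p=0}^{q-1}\Big(1+\frac{a_p(x)+a_p(y)}{\lambda}\Big)^{-1}.
\end{equation}
In particular, if $\sigma\alpha<\infty$, then $P(x,\cdot)\geq\eps\pi$ with $\eps=(1+2\sigma\alpha/\lambda)^{-q}$, and
\[
\sup_{x\in\Sk}\Vert P^n(x,\cdot)-\pi\Vert_{\rm TV}\leq(1-\eps)^n\leq\Big(\frac{2\sigma\alpha q}{\lambda}\Big)^n .
\]
Thus, with $g$ from Proposition~\ref{pr:finite}, PTGS is uniformly ergodic for every model of Section~\ref{sec:SSM} with bounded likelihoods.
\end{thm}

\begin{proof}
Keep only the fresh terminal nodes in the selection step. By \eqref{eq:plant} and Jensen's inequality, for measurable $D\subseteq\Sk$,
\begin{equation}\label{eq:Jensen}
P(x,D)\geq z\int_D\pi(\dd y)\,\Ex_{x,y}\frac1{\hZ_q}\geq\int_D\pi(\dd y)\,\frac{z}{\Ex_{x,y}\hZ_q}.
\end{equation}
Fix $x,y\in\Sk$. Write $e_r=\Ex_{x,y}\hZ_r/z_r$ and $b_p=(a_p(x)+a_p(y))/\lambda$. We may assume that all $b_p$ are finite.

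Let $j$ be a planted node with $p(j)=p<r$. Its prefix determines $L_{0,p}$, which is positive, and $h_r(u_j)=L_{0,p}(u_j)\,\Ep[L_{p,r}\mid u_j]$. By \eqref{eq:Pi} and \eqref{eq:alpha},
\begin{equation}\label{eq:Y}
Y_j^r=\frac{\hZ_p\,\Ep[L_{p,r}\mid u_j]}{\lambda g_{k(j)}}\leq z_r\,\frac{\hZ_p}{z_p}\,\frac{a(u_j)}{\lambda g_{k(j)}} .
\end{equation}
The only random factor on the right is $\hZ_p$. Lemma~\ref{lem:mean} therefore gives
\[
e_0=1,\qquad e_r\leq1+\sum_{p<r}b_pe_p .
\]
By induction, $e_r\leq\prod_{p<r}(1+b_p)$. Inserting the case $r=q$ in \eqref{eq:Jensen} proves \eqref{eq:pointwise}. The other claims follow from $b_p\leq2\sigma\alpha/\lambda$, Doeblin's theorem and the inequality $(1+t)^{-q}\geq1-qt$.
\end{proof}

\begin{rem}
Theorem~2 of \cite{CMN} is the discrete time case, in which \eqref{eq:T} is automatic. The bound also holds for the discrete time sampler with ancestor sampling, because that step changes neither the fresh lines nor the selection probabilities.
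\end{rem}

\subsection{The size of the tree}

\begin{prop}\label{pr:cost}
Consider the rule \eqref{eq:rule}.
\begin{itemize}
\item[(a)] Suppose that $\Ep J_u\leq\kappa$ for all incomplete $u$. Take $g_k=\theta^{k-1}$ with $\theta=1+1/(2\kappa)$. Then \eqref{eq:T} holds, $\sigma\leq2\kappa+1$, and
\[
\Ex_xN\leq2\kappa\lambda q+3\kappa M(x)\qquad\text{for all }x\in\Sk .
\]
\item[(b)] Suppose that the likelihoods are bounded and $\Ep M^{2+\delta}<\infty$ for some $\delta>0$. Take $g_k=k^{1+\delta}$. Then \eqref{eq:T} holds after the removal of a prior null set, $\sigma<\infty$, and $\bar N<\infty$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:Proofs}. If the jump rate is at most $Q$ and the strips have length at most $\Delta$, then (a) applies with $\kappa=1+Q\Delta$. The second line of \eqref{eq:rule} is then simply $\mu_i=\theta$.

In the setting of (a) we have $\sigma\leq3\kappa$. Given $\eps\in\,]0,1[$, the choice $\lambda=6\kappa\alpha q/(1-\eps)$ therefore yields
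\begin{equation}\label{eq:upper}
P(x,\cdot)\geq\eps\pi\qquad\text{with}\qquad\bar N\leq\frac{12\,\alpha\,(\kappa q)^2}{1-\eps}+3\kappa\,\pi(M).
\end{equation}

\section{Lower Bounds}\label{sec:Lower}

\subsection{Arbitrary rules}

The next theorem allows any dependence of the intensities on the history.

\begin{thm}\label{th:Lower}
Consider PTGS with any rule for which $\bar N<\infty$, and let $\gamma$ be its spectral gap. Let $f$ be a function of prefixes with $|f|\leq1$, vanishing on all prefixes longer than some fixed length. Put $F(x)=\sum_{u\preceq x}f(u)$. Then
\begin{equation}\label{eq:lowerF}
\gamma\,\Var_\pi F\leq(1-\gamma)\,\bar N .
\end{equation}
If the law of $(X_1,T_1)$ has no atoms, then
\begin{equation}\label{eq:lowerM}
\gamma\,\pi(M^2)\leq(1-\gamma)\,\bar N .
\end{equation}
\end{thm}

\begin{proof}
The planted line leaves a trace in the tree, since each of its nodes is a surplus child. We use this to estimate $F(x)$ from the unmarked tree. Write $Kf(u)=\int K(u,\dd v)f(v)$ and
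\[
U=\sum_{j\neq0}f(u_j)-\sum_{i\notin\A_q}\mu_i\,Kf(u_i).
\]
This is a function of $\Tree$ alone. Under $\Pb_x$ we have $U=F(x)+\sum_{i\notin\A_q}D_i$, where
\[
D_i=\sum_{j\text{ free child of }i}f(u_j)-\mu_iKf(u_i).
\]
Listed in the order of propagation, the $D_i$ are martingale differences with conditional variances $\mu_iK(f^2)(u_i)\leq\mu_i$. Moreover, $\Ex_x\sum_{i\notin\A_q}\mu_i=\Ex_xN$, which is finite for $\pi$-almost all $x$. For these $x$ the martingale is bounded in $L^2$, so
\[
\Ex_xU=F(x),\qquad\Ex_x(U-F(x))^2\leq\Ex_xN .
\]
Put $F_0=F-\pi(F)$, $U_0=U-\pi(F)$ and $v=\Var_\pi F$. Then $\Ex_\pi[F_0(x)U_0]=v$ and $\Ex_\pi U_0^2\leq v+\bar N$. Conditioning on $\Tree$, and using the Cauchy--Schwarz inequality and \eqref{eq:positive}, we obtain
\[
v^2\leq\langle F_0,PF_0\rangle_\pi\,(v+\bar N)\leq(1-\gamma)\,v\,(v+\bar N).
\]
This is \eqref{eq:lowerF}.

For \eqref{eq:lowerM}, fix $n$. The finite measure $B\mapsto\pi\big((M\wedge n)\Ind((X_1,T_1)\in B)\big)$ has no atoms, so some set $B$ carries exactly half of its mass. For $|u|\leq n$, let $f(u)=1$ if the first point of $u$ is in $B$, and $f(u)=-1$ otherwise. Let $f=0$ on longer prefixes. Then $\pi(F)=0$ and $F^2=(M\wedge n)^2$. Apply \eqref{eq:lowerF} and let $n\to\infty$.
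\end{proof}

Two consequences hold in the atomless case.
\begin{itemize}
\item Suppose that $\alpha$ is bounded and $\pi(M)$ is of order $\kappa q$. For $\eps\geq1/2$, the cost in \eqref{eq:upper} is then optimal up to a constant factor, jointly in the horizon, the jump rate and $1-\eps$. This remains true if competing rules are only asked to have spectral gap $\eps$.
\item If $\pi(M^2)=\infty$, no rule of finite mean cost has a spectral gap. The exponent $2$ in Proposition~\ref{pr:cost}(b) is therefore the threshold for uniform ergodicity at finite mean cost. We leave open the borderline case $\delta=0$.
\end{itemize}
The constant in \eqref{eq:lowerM} is sharp; see Appendix~\ref{app:Ex}.

\subsection{The original continuous time rule}

Let $\mathcal F^r_\circ=\{i:p(i)<r=d(i)\}$ and $\mathcal G^r=\{i:p(i)<r<d(i)\}$. In our notation, the rule of \cite[Section~5.3]{CMN} is $\mu_0=\lambda$ and, for $i\ne0$ with $d(i)=r<q$,
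\begin{equation}\label{eq:old}
\mu_i=\begin{cases}
\dfrac{\ell_{r-1}(u_i)}{\sum_{j\in\mathcal F^r_\circ}\ell_{r-1}(u_j)}\;b(\lambda-|\mathcal G^r|)&\text{if }i\in\mathcal F^r_\circ;\\[10pt]
1&\text{otherwise}.
\end{cases}
\end{equation}
Here $b$ is a nondecreasing function, which we take to be positive and finite. The tree is finite, by the proof of Proposition~\ref{pr:finite} with $g\equiv1$.

For $\eta>0$, let $B_n$ be the set of skeletons $x$ with the following properties.
\begin{itemize}
\item[(i)] There are exactly $n$ jumps in $I_0$ and exactly one in each other strip.
\item[(ii)] $L_{0,q}(x)\geq\eta$.
\item[(iii)] $K\big(u,\{v:d(v)=r,\ \ell_{r-1}(v)\geq\eta\}\big)\geq\eta$ for all $1\leq r<q$ and all $u\preceq x$ with $|u|\leq n$.
\end{itemize}

\begin{thm}\label{th:Old}
Assume that $q\geq3$, $0<\ell_r\leq c$, $\pi$ has no atoms, and for some $\eta>0$ we have $\pi(B_n)>0$ for infinitely many $n$. Consider PTGS with the rule \eqref{eq:old}, with or without the ancestor sampling of \cite{CMN}. For every $\lambda$ and $b$ there is $C<\infty$ such that
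\[
P(x,\{x\})\geq1-C/n\qquad\text{for all }n\geq1,\ x\in B_n .
\]
Consequently, the chain is not geometrically ergodic.
\end{thm}

The proof is in Appendix~\ref{app:Proofs}. The assumptions hold for Poisson jump times with constant likelihood. They also hold, for fixed static parameters, in the change-point model of \cite[Section~6.2.1]{CMN}. That model has gamma waiting times, Gaussian autoregressive levels and finitely many Gaussian observations. To check (ii) and (iii) there, consider only skeletons and extensions whose levels all lie in $[-1,1]$.

\section{Variants and Extensions}\label{sec:Variants}

\subsection{Trees without synchronisation}

Fully independent subtrees were set aside in \cite{CMN} because of the difficulty of controlling the population. Control in expectation is possible if the $z_r$ are roughly known, for instance from a pilot run. Fix numbers $\zeta_r$ with $\zeta_0=1$ and $\rho^{-1}\leq\zeta_r/z_r\leq\rho$. Replace $\hZ_r$ by $\zeta_r$ in \eqref{eq:rule}. Then $\mu_i$ depends only on $u_i$.

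\begin{cor}\label{cor:parallel}
Under \eqref{eq:T}, the modified rule satisfies
\[
P(x,\cdot)\geq(1+2\rho\sigma\alpha q/\lambda)^{-1}\pi .
\]
In the setting of Proposition~\ref{pr:cost}(a), $\Ex_xN\leq2\kappa\rho q(\lambda+\rho\sigma\alpha q)+3\kappa M(x)$.
\end{cor}

\begin{proof}
The proof of termination is unchanged. Formulae \eqref{eq:Pi} and \eqref{eq:Y} hold with $\zeta_p$ in place of $\hZ_p$. Lemma~\ref{lem:mean} gives
\[
\Ex_{x,y}\hZ_q\leq z(1+2\rho\sigma\alpha q/\lambda),\qquad\Ex_x\hZ_r\leq z_r(1+\rho\sigma\alpha q/\lambda).
\]
The first bound and \eqref{eq:Jensen} give the minorisation. The means $\mu_i$ of the crossing nodes with $d(i)=r$ add up to at most $\lambda\hZ_r/\zeta_r$. The second bound and \eqref{eq:count} below then give the cost.
\end{proof}

For bounded $\rho$, the order of cost in \eqref{eq:upper} is thus attained with no communication before the final selection.

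\subsection{Unbounded likelihoods}

Inequality \eqref{eq:pointwise} remains informative when $\alpha=\infty$. Put $\phi(x)=\prod_p(1+a_p(x)/\lambda)^{-1}$. The following deduction is the usual one for weak Poincar\'e inequalities; see \cite{ALPW}.

\begin{cor}
Consider the rule \eqref{eq:rule} and assume \eqref{eq:T}. Then $\phi>0$ holds $\pi$-almost surely. For all $0\leq F\leq1$ and $0<\delta\leq1$,
\[
\Var_\pi(P^nF)\leq e^{-n\delta\pi(\phi)}+\pi(\phi<\delta).
\]
\end{cor}

\begin{proof}
Since $z_r<\infty$, almost every skeleton has $h_r(u)<\infty$ for all its prefixes. On $\Sk$ this gives $a(u)<\infty$, and so $\phi>0$. By \eqref{eq:pointwise}, $P(x,\dd y)\geq\phi(x)\phi(y)\pi(\dd y)$. Let $\bar F=\pi(\phi F)/\pi(\phi)\in[0,1]$. Since $P$ is a positive contraction,
\begin{align*}
\Var_\pi F-\Var_\pi PF&\geq\tfrac12\iint(F(x)-F(y))^2\,\pi(\dd x)P(x,\dd y)\\
&\geq\pi(\phi)\,\pi\big(\phi\,(F-\bar F)^2\big)\geq\delta\pi(\phi)\big[\Var_\pi F-\pi(\phi<\delta)\big].
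\end{align*}
Apply this successively to $F,PF,\ldots,P^{n-1}F$.
\end{proof}

\appendix

\section{Illustrative Examples}\label{app:Ex}

\subsection{Models which forget their past}

Assume $c^{-1}\leq\ell_r\leq c$. Suppose that there are $\beta\geq1$ and an integer $n_0\geq1$ with the following property. For each $p<q-n_0$ there is a law $\omega_p$ of trajectories on $[s_{p+n_0},\tmax]$ such that, given any nonempty prefix $u$ with $p(u)\leq p$, the prior law of this part of the trajectory lies between $\beta^{-1}\omega_p$ and $\beta\omega_p$. We claim that
\[
\alpha\leq\beta^2c^{2n_0}.
\]
Let $p=p(u)$. If $r\leq p+n_0$, then $\Ep[L_{p,r}\mid u]\leq c^{n_0}$ and $z_r\geq c^{-n_0}z_p$. Otherwise,
\[
\Ep[L_{p,r}\mid u]\leq c^{n_0}\beta\,\omega_p(L_{p+n_0,r}),\qquad z_r\geq z_p\,c^{-n_0}\beta^{-1}\omega_p(L_{p+n_0,r}).
\]
The second inequality is obtained by conditioning on the shortest nonempty prefix $v$ with $d(v)\geq p$, which determines $L_{0,p}$. The claim follows. The reverse estimates give $h_q(u)/z\geq\beta^{-2}c^{-2n_0}$ for $|u|=1$.

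For a concrete case, take a fixed irreducible Markov jump process on a finite set of at least two states, with jump rates at most $Q$. Use $q\geq3$ strips of length $\Delta$, and include $s_1,\ldots,s_{q-1}$ in the skeleton as virtual jumps. A prefix born in strip $p<q-2$ ends by time $s_{p+1}$, and all transition probabilities over time $\Delta$ are positive. So the assumption holds with $n_0=2$ and $\beta$ independent of $q$, where $\omega_p$ is the law of the process started uniformly at $s_{p+2}$.

Here $\kappa=1+Q\Delta$. By Jensen's inequality, $e^{\pi(M)}\leq c^{2q}\,\Ep e^M\leq c^{2q}e^{q+(e-1)Q\Delta q}$, so $\pi(M)=O(q)$. By \eqref{eq:upper}, we reach $\eps=1/2$ at mean cost $O(q^2)$.

Conversely, $M\geq q$. The event $B=\{T_1<s_1\}$ and its complement have posterior probabilities bounded away from zero, by the lower bound on $h_q/z$. In \eqref{eq:lowerF}, take $f=\pm1$ on prefixes of length at most $q$, according to whether $B$ occurs, and $f=0$ otherwise. Every rule with $\gamma\geq1/2$ then has $\bar N\geq4q^2\pi(B)\pi(B^c)$. The optimal cost is thus of exact order $q^2$.

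\subsection{Sharpness of the lower bound}

Take a discrete time model of length $m$ with $\ell_r\equiv1$ and an atomless initial law. Use the rule \eqref{eq:rule} with $\lambda>m$. The numbers of free nodes in the generations are independent ${\rm Poi}(\lambda)$ variables, so $\bar N=\lambda m$. The selected node is uniform in the last generation, and the parent of a free node is uniform in the preceding one. If $N'\sim{\rm Poi}(\lambda)$, then $\Ex(1+N')^{-1}\leq1/\lambda$. Hence the selected node is fresh with probability at least $1-m/\lambda$, and in that case the output has law $\pi$. So $\gamma\geq1-m/\lambda$, and
\[
(1-m/\lambda)\,\bar N\leq\frac{\gamma}{1-\gamma}\,\pi(M^2)\leq\bar N .
\]
The ratio of the two sides of \eqref{eq:lowerM} tends to 1 as $\lambda\to\infty$.

\section{Proofs}\label{app:Proofs}

\subsection{Proof of Proposition \ref{pr:finite}}

The \emph{clan} of a nonterminal node $i$ consists of its free children and those of their descendants which are born in the strip $d(i)$. Let $k_0$ be the rank of the children of $i$. Within the clan, the offspring means are given by the second line of \eqref{eq:rule}. Given the past when $i$ propagates, the expected number of clan members of rank $k\geq k_0$ is therefore
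\begin{equation}\label{eq:clan}
\mu_i\,\frac{g_k}{g_{k_0}}\,\Pp(R_{u_i}\geq k).
\end{equation}
By \eqref{eq:T}, almost surely some rank $k\ge k_0$ is absent, and then the clan is finite. Every free node born in strip $r$ belongs to the clan of a node $i$ with $d(i)=r$ which is the root, or crossing, or planted. By induction on $r$, there are finitely many such $i$. Hence the tree is finite.

For the second claim, choose $2\leq k_1<k_2<\cdots$ with $\Pp(M\geq k_j)\leq4^{-j}$. Put $g_{k_j}=2^j$, and $g_k=k^2$ for all other $k$. Then $\sigma\leq1+\sum_kk^{-2}<3$. The variable $\Phi=\sum_j2^j\Ind(M\geq k_j)$ has finite prior mean. Call $u$ \emph{good} if $\Ep[\Phi\mid u]<\infty$. The empty prefix is good, and so is $K$-almost every extension of a good prefix. Thus the skeletons with only good prefixes have full prior measure, and the algorithm almost surely does not leave this set. For good $u$, we have $g_{k_j}\Pp(R_u\geq k_j)\leq2^j\,\Pp(M\geq k_j\mid u)\to0$. \qed

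\subsection{Proof of Proposition \ref{pr:cost}}

(a) Clearly $\sigma\leq\theta/(\theta-1)=2\kappa+1$. We bound the clans by the argument of Khas'minskii's lemma. Fix $u$ and write $J=J_u$. On $\{J>n\}$, the $n$th extension $v$ of $u$ has $d(v)=d(u)$ and $J-n=J_v$. By the Markov property, $\Ep(J-n)_+\leq\kappa\,\Pp(J>n)$. For every integer $j\geq1$,
\[
\sum_{n=1}^j\theta^{n-1}=j+(\theta-1)\sum_{n\geq1}\theta^{n-1}(j-n)_+ .
\]
Insert $j=J\wedge l$ and take expectations. The finite number $G_l=\sum_{n=1}^{l}\theta^{n-1}\Pp(J\geq n)$ satisfies $G_l\leq\kappa+(\theta-1)\kappa G_l=\kappa+G_l/2$. Letting $l\to\infty$, we obtain
\[
\sum_{n\geq1}\theta^{n-1}\Pp(J_u\geq n)\leq2\kappa .
\]
Since $R_u-J_u$ is constant for a given $u$, this implies \eqref{eq:T}. By \eqref{eq:clan}, the clan of $i$ has conditional mean size at most $2\kappa\mu_i$. A planted node which is not crossing has $\mu_i=\theta\leq3/2$, because $\kappa\geq1$. Therefore
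\begin{equation}\label{eq:count}
\Ex_xN\leq2\kappa\Big(\lambda+\sum_{r=1}^{q-1}\Ex_x\sum_{i\in\A_r,\ d(i)=r}\mu_i\Big)+3\kappa M(x).
\end{equation}
By \eqref{eq:rule}, each inner sum is at most $\lambda$.

(b) Clearly $\sigma<\infty$. Condition \eqref{eq:T} follows as in Proposition~\ref{pr:finite}, with $\Phi=M^{1+\delta}$. By \eqref{eq:plant} and Lemma~\ref{lem:plant}, both with empty $w$,
\[
z\bar N\leq\Ex\big[\hZ_qN\big]=\int\nu(\dd u)\,\Ex_u\big[\Pi_u\hZ_q\big].
\]
Let $\ell_r\leq c$. Fix $u$ and put $p=p(u)$. We may assume $L_{0,p}(u)>0$, since otherwise $\Pi_u=0$. Condition on all propagations in the strips before $p$, which determine $\hZ_p$ and $\Pi_u$. No planted node is born after strip $p$. By the first part of Lemma~\ref{lem:mean} and the equality in \eqref{eq:Y}, the conditional mean of $\hZ_q$ is at most
\[
\sum_{i\in\A_p}Y_i^q+\sum_{j\ {\rm planted},\ p(j)=p}Y_j^q\leq c^{q-p}\,\hZ_p\,(1+\sigma/\lambda).
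\]
Together with \eqref{eq:Pi}, this gives $\Ex_u[\Pi_u\hZ_q]\leq c^q(\lambda+\sigma)g_{k(u)}$. Since $k(u)\leq|u|$, we conclude that $z\bar N\leq c^q(\lambda+\sigma)\,\Ep M^{2+\delta}$. \qed

\subsection{Proof of Theorem \ref{th:Old}}

Fix $x\in B_n$ and label its planted nodes $1,\ldots,M$, where $M=n+q$. Nodes $1,\ldots,n$ have $\mu_i=1$. Node $n+r$ belongs to $\mathcal F^r_\circ$ for $1\leq r<q$. The ancestor sampling of \cite{CMN} acts only on planted nodes $j$ with $d(j)\geq p(j)+2$. There are none, so both versions of the algorithm make the same step from $x$.

For $1\leq r<q$, count the free children $j$ of the nodes $1,\ldots,n$ with $d(j)=r$ and $\ell_{r-1}(u_j)\geq\eta$. All of them are in $\mathcal F^r_\circ$. By (iii), their number is Poisson with mean at least $\eta n$. Let $E$ be the event that each of these $q-1$ counts is at least $\eta n/2$. Chebyshev's inequality gives $\Pb_x(E^c)\leq4q/(\eta n)$. On $E$, by \eqref{eq:old},
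\[
\mu_{n+r}\leq C_0/n\quad(1\leq r<q),\qquad\text{where }C_0=2c\,b(\lambda)/\eta^2 .
\]
We may assume $n\geq C_0$. Since $q-1\geq2$, on $E$ we have
\[
\frac{\Pi_M}{\Pi_i}=\mu_i\cdots\mu_{M-1}\leq
\begin{cases}
\lambda(C_0/n)^2&\text{for }i=0;\\
(C_0/n)^2&\text{for }1\leq i\leq n;\\
C_0/n&\text{for }n<i<M.
\end{cases}
\]
The planted terminal node has weight $V_M^q\geq\eta/\Pi_M$, by (ii). The other terminal nodes have total weight $\sum_{i=0}^{M-1}S_i^q$. The factor $\Pi_i$ is known when $i$ propagates, so Lemma~\ref{lem:mean} gives $\Ex_x[\Pi_iS_i^q]\leq h_q(u_i)\leq c^q$. Hence
\begin{align*}
1-P(x,\{x\})&\leq\Pb_x(E^c)+\frac1\eta\sum_{i=0}^{M-1}\Ex_x\Big[\Ind_E\,\frac{\Pi_M}{\Pi_i}\,\Pi_iS_i^q\Big]\\
&\leq\frac{4q}{\eta n}+\frac{c^q}{\eta}\Big[(\lambda+n)\frac{C_0^2}{n^2}+\frac{qC_0}{n}\Big]\leq\frac Cn .
\end{align*}

As $\pi(\{x\})=0$, for $n>C$ we get $\Vert P^t(x,\cdot)-\pi\Vert_{\rm TV}\geq(1-C/n)^t$ for all $t$ and all $x\in B_n$. Given $\varrho<1$, choose $n$ with $\pi(B_n)>0$ and $1-C/n>\varrho$. On $B_n$ the distance to $\pi$ is not $O(\varrho^t)$, which rules out geometric ergodicity. \qed

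\section{Comparison with Other Samplers}

In discrete time, the constant in Theorem~\ref{th:Main} has the same form as that of \cite{ALV} for multinomial resampling, and we claim no improvement on theirs. In continuous time, one can also run a classical particle Gibbs sampler on the pieces of a trajectory, or use the sampler of \cite{AD}. The latter has a rate of order (horizon)/(number of particles) for bounded potentials under a mixing condition. Both algorithms keep a fixed population and restart particles between the jumps of the hidden process. Their guarantees do not carry over to Poisson trees, as Theorem~\ref{th:Old} shows. Branching according to a weight divided by a running normaliser also appears in the particle cascade \cite{PWDT}, as a filtering method.

Our results have two limitations. First, if sojourn times are unbounded and no virtual jumps are used, $\alpha$ is still finite for bounded likelihoods but may grow exponentially with $q$. Second, we do not construct a continuous time ancestor sampling step for the rule \eqref{eq:rule}. Theorem~\ref{th:Lower} concerns samplers without such a step, and \cite{KLSV} shows in the classical discrete time setting that adding one can remove the quadratic cost.

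\end{document}
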